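\documentclass[a4paper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\def\1{\mathbf{1}}
\def\Z{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\cJ{\mathcal{J}}
\def\cE{\mathcal{E}}
\def\cW{\mathcal{W}}
\def\bx{\bar x}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\title{\LARGE\bf LQR-optimal networks for average consensus:\\ lazy and layered de Bruijn strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize the LQR cost per agent of average consensus jointly over the communication graph and the weights, in two ranges of the control weight $\gamma$. Strategies are linear and time-invariant, each agent reads at most $\nu$ states including its own, and the number of agents tends to infinity. For all large $\nu$ and all $\gamma\ge C/\nu^2$, a de Bruijn graph with suitable self-weights is exactly optimal among nonnegative strategies. For every $\nu\ge2$ and all small $\gamma>0$ outside a sequence of thin windows, we find the exact optimum among strategies with arbitrary real weights. It arranges the agents in $L$ layers, only one of which reads its own state, and $L$ passes through all large integers as $\gamma\to0$. The deadbeat de Bruijn strategy is not optimal for any $\gamma>0$.
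\end{abstract}

\section{Introduction}

Averaging protocols underlie formation control, sensor fusion and decentralized learning. Their performance depends on how many states each agent can read. A designer who may choose who reads whom must therefore optimize over a graph and its weights together. Delvenne, Carli and Zampieri \cite{DCZ} studied this problem for $N$ integrators that read at most $\nu$ states each. When $N$ is a power of $\nu$, they showed that the de Bruijn graph reaches the average in the least possible number of steps, whereas Abelian Cayley graphs are slow \cite{CFSZ}. They also considered an LQR cost with control weight $\gamma$. Within their block Kronecker family, the deadbeat strategy has the best leading term for every $\gamma$. They left open the minimization of this cost over all strategies.

Quadratic costs of consensus have since been estimated on lattices and geometric graphs \cite{CGZ,BJMP,LGZ} and on several classes of directed graphs \cite{YSL}. For undirected networks, Siami and Motee \cite{SM} give lower bounds in terms of sparsity. On the design side, symmetric weights on a given graph can be optimized by convex programming \cite{XBK}. The graph itself is usually chosen by sparsity-promoting penalties or numerical co-design \cite{LFJ,HJ,Matni,NH}. Finite-time averaging has been extended to every $N$ with time-varying graphs \cite{Base}. To our knowledge, the optimal LQR cost in the problem of \cite{DCZ} was not known for any $\gamma>0$.

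We determine this cost per agent, as $N\to\infty$, in two ranges. The first is $\gamma\ge C_0/\nu^2$ with $\nu\ge\nu_0$, for absolute constants $C_0$ and $\nu_0$. There the best nonnegative strategy is a \emph{lazy de Bruijn strategy}: every agent keeps the same fraction of its state and spreads the remaining weight evenly over $\nu-1$ de Bruijn neighbours (Theorem~\ref{th:lazy}). If an agent's own state is not counted in the degree, the result holds for all $\gamma\ge0$. Among nonnegative strategies with a common positive self-weight, it holds for all $\nu\ge3$ and all $\gamma\ge0$.

The second range is that of cheap control, where we allow every $\nu\ge2$ and weights of any sign. Here the identical agents must be given different roles. For every large $L$ there is an explicit interval of values of $\gamma$, of order $L\nu^{-L}$, on which the optimum is a cycle of $L$ layers with self-loops in one layer only (Theorem~\ref{th:layer}). These intervals fill a neighbourhood of $0$, apart from windows whose relative width tends to zero. The reason is that an isolated self-loop saves control effort at no cost in disagreement, while two self-loops at distance $\ell$ cost about $\nu^{-\ell}$. A similar competition produces infinitely many periodic phases in models of statistical mechanics \cite{Hub,FS}.

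Both theorems are lower bounds over all graphs, attained by explicit networks. They do not cover every pair $(\nu,\gamma)$, and we do not compute the threshold constants.

Section II sets up the counting of walks, and Section III states the problem. Section IV constructs the strategies and computes their costs. Sections V and VI prove optimality in the two ranges. Section VII lists what remains open.

\section{Preliminaries on walks}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\int$ for the mean over the circle $|z|=1$, and $y^-=\max(-y,0)$. Throughout,
$$x=1/\nu,\qquad \bx=1-x,\qquad w=x/\bx .$$

We draw an arc of weight $M_{ij}$ from $i$ to $j$ when agent $i$ reads agent $j$. The weight $M(\omega)$ of a walk $\omega$ is the product of the weights of its arcs. Thus $M^t_{ij}$, the $(i,j)$ entry of $M^t$, is the total weight of the walks of length $t$ from $i$ to $j$.

Some loops, at most one per vertex, are declared to be \emph{waits}. All other arcs are \emph{jumps}. Erasing the waits of a walk gives its \emph{route}. Let $m_\pi(t)$ be the total weight of the walks of length $t$ with route $\pi$. If $\pi$ has $n$ jumps and vertices $i_0,\dots,i_n$, and $a_i$ is the weight of the wait at $i$ (zero if there is none), then
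\begin{equation}\label{gen}
\hat m_\pi(z):=\sum_t m_\pi(t)z^t=\frac{M(\pi)z^n}{\prod_{k=0}^n(1-a_{i_k}z)} .
\end{equation}

Consider now a directed multigraph on $N$ vertices with all in-degrees and out-degrees equal to $\nu$. Let $(X_t)_{t\in\Z}$ be its stationary simple random walk, with $X_0$ uniform. A vertex is \emph{lazy} if it carries a wait. A \emph{visit} is a stay of the walk at a lazy vertex. The numbers of waits in successive visits are independent and geometric with mean $w$, and they are independent of the sequence of jumps.

A \emph{gap} consists of the waits of one visit and the jumps up to the next visit. Its length is the number of these jumps. A \emph{$k$-run} is a sequence of $k$ consecutive visits. It has $k-1$ inner gaps, of lengths $\ell_1,\dots,\ell_{k-1}$, and two outer gaps, of lengths $\ell_-$ and $\ell_+$. The \emph{frequency} of an event is its expected number of occurrences per time step.

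\begin{lemma}\label{lem:runs}
Fix $k\ge1$ and $\ell_1,\dots,\ell_{k-1}$. Consider the routes that pass through lazy vertices exactly $k$ times, $\ell_1,\dots,\ell_{k-1}$ jumps apart. The sum of $x^{2n}/N$ over these routes, $n$ being the number of jumps, equals the sum over $\ell_\pm$ of the frequency of the corresponding $k$-runs multiplied by
\begin{equation}\label{run}
\bx^{\,k-2}\,x^{\ell_1+\dots+\ell_{k-1}}\,(1+x-x^{\ell_-})(1+x-x^{\ell_+}).
\end{equation}
\end{lemma}

\begin{proof}
Let $e$ be the number of lazy ends of such a route, with $e=2$ if $n=0$. The walk follows the route with frequency $x^n\bx^{\,e-k}/N$. So $x^{2n}/N$ is this frequency times $x^n\bx^{\,k-e}$. An occurrence of the route is a $k$-run extended by fewer than $\ell_\pm$ jumps on each side. Summing over the extensions on one side gives the factor $\bx^{-1}+x+\dots+x^{\ell_\pm-1}=(1+x-x^{\ell_\pm})/\bx$.
\end{proof}

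\section{Problem formulation}

The positions obey $\mathbf x(t+1)=\mathbf x(t)+\mathbf u(t)=M\mathbf x(t)$. Let $E=\1\1^T/N$. A \emph{strategy} is a real $N\times N$ matrix $M$ with $M^t\to E$ and at most $\nu$ nonzero entries in each row, the diagonal included. Its rows and columns then sum to one. No bound is imposed on the number of readers of an agent.

When $\EE\,\mathbf x(0)\mathbf x(0)^T=I$, the cost of \cite{DCZ} is
\begin{equation}\label{cost}
J=\EE\sum_{t\ge0}\big(\|\mathbf x(t)-\mathbf x(\infty)\|^2+\gamma\|\mathbf u(t)\|^2\big)
=\sum_{t\ge0}\big(\|M^t-E\|^2+\gamma\|M^{t+1}-M^t\|^2\big).
\end{equation}
Note that $\|M^t-E\|^2=\|M^t\|^2-1$. We study the optimal cost per agent
$$\cJ(\gamma)=\liminf_{N\to\infty}\ \inf_M J/N .$$
The same quantity over nonnegative, hence doubly stochastic, strategies is denoted by $\cJ^+(\gamma)$. The deadbeat de Bruijn strategy of \cite{DCZ} has limiting cost per agent
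$$\cJ_\infty(\gamma)=(1+2\gamma)/\bx-\gamma .$$

In lower bounds we truncate (\ref{cost}) at a time $T$. We may restrict attention to strategies whose $J/N$ is bounded in terms of $\nu$ and $\gamma$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly over these strategies when $N\to\infty$ and then $T\to\infty$, with $\nu$ and $\gamma$ fixed. We write $o(N)$ for $N\,o(1)$.

\section{Lazy and layered de Bruijn strategies}

\subsection{Construction}

The construction is a weighted, layered form of the generalized de Bruijn graph \cite{II}. Take positive integers $d_k$ for $k\in\Z_L$, rates $b_k\in(0,1]$ proportional to the $d_k$, and a common multiple $K$ of the $d_k$. Layer $k$ is a copy of $\Z_{K/d_k}$. Agent $i$ of layer $k$ waits with weight $1-b_k$. It jumps with weight $b_k/d_k$ to each of the agents
$$d_ki+s \pmod{K/d_{k+1}},\qquad 0\le s<d_k,$$
of layer $k+1$. The numbers $d_ki+s$ run through $\Z_K$, so each agent of layer $k+1$ is the end of $d_{k+1}$ jumps. The matrix is therefore doubly stochastic. We use two cases.
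\begin{itemize}
\item The \emph{lazy de Bruijn strategy}, for $\nu\ge3$, has $L=1$, $d_0=\nu-1$ and any rate $b$. It exists for every $N$.
\item The \emph{$L$-layer strategy}, for $\nu\ge2$ and $L\ge2$, has $d_0=\nu-1$, $d_k=\nu$ for $k\ne0$, and $b_k=d_k/\nu$. All its weights equal $1/\nu$, and only layer $0$ is lazy. It exists whenever $L(\nu-1)+1$ divides $N$.
\end{itemize}

\subsection{LQR cost}

Put $d=\nu-1$, $\sigma=\sqrt{1-1/d}$, $\theta=2\gamma/(1+2\gamma)$ and $q=x^L$. With $B_r=\binom{r+k-1}{k-1}$, define
\begin{equation}\label{ck}
c_k=\sum_{r\ge0}\big(B_r(B_r-1)x^{2r}-\theta B_rB_{r+1}x^{2r+1}\big)
=\int\frac{1-\theta\,{\rm Re}\,z}{|1-xz|^{2k}}-\frac1{(1-x^2)^k}.
\end{equation}
In particular $c_1=-\theta x/(1-x^2)$ and $c_2=2x^2/(1-x^2)^3+O(\theta)$.

\begin{proposition}\label{prop:cost}
Both constructions give strategies. For the lazy de Bruijn strategy, with $a=1-b$ and $r=\sqrt{\sigma^2b^2+4a}$, the ratio $J/N$ tends to
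\begin{equation}\label{f}
f(b)=\int\frac{1+\gamma|1-z|^2}{|1-az|^2-b^2/d}-\gamma
=\frac1{\sigma br}+\gamma\Big(\frac4{r(r+\sigma b)}-1\Big).
\end{equation}
For the $L$-layer strategy it tends to $\cJ_L=\cJ_\infty+(1+2\gamma)H_L$, where
\begin{equation}\label{HL}
H_L=\frac{(1+x-q)^2}{L+w}\sum_{k\ge1}c_k\bx^{\,k-2}q^{k-1}.
\end{equation}
\end{proposition}

\begin{proof}
The routes with $n$ jumps from agent $i$ of layer $k$ have equal weights. They end at the residues $Di+s$, $0\le s<D$, of layer $k+n$, where $D=d_k\cdots d_{k+n-1}\ge2^{\lfloor n/2\rfloor}$. The uniform distribution on these endpoints is within squared distance $1/D$ of the uniform distribution on the layer. The layer index is an irreducible aperiodic Markov chain that does not depend on $K$. Hence $\|M^t-E\|^2/N$ decays exponentially in $t$, uniformly in $K$, and we may take the limit in (\ref{cost}) term by term.

Fix $t$ and let $K$ be large. Two routes from $i$ with at most $t+1$ jumps can have the same endpoint only if $(D-D')i\equiv s'-s$ with $D\ne D'$. This happens for a bounded number of agents. In the limit, therefore, different routes contribute separately.

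For the lazy strategy, (\ref{gen}) and Parseval's identity give a geometric series in $n$ whose sum is (\ref{f}).

For the layered strategy, $\|M^t\|^2$ is $Nx^t$ plus $x^{2t}$ times the number of ordered pairs of distinct walks of length $t$ with the same ends. The terms $Nx^t$ produce $\cJ_\infty$. A route with $n$ jumps and $k$ visits carries $B_r$ walks with $r$ waits, so it adds $(1+2\gamma)c_kx^{2n}$ to the cost. All gaps have length $L$, and $k$-runs have frequency $1/(L+w)$. Lemma~\ref{lem:runs} gives (\ref{HL}).
\end{proof}

The series (\ref{HL}) can be summed using (\ref{ck}). With $s=1+x^2-\bx q$ and $r=\sqrt{s^2-4x^2}$,
$$H_L=\frac{1+x-q}{\bx^2(L+w)}\Big[\bx(1+x-q)\Big(\frac1r-\frac{\theta}{2x}\Big(\frac sr-1\Big)\Big)-1\Big].$$
For instance, $\nu=2$ and $\gamma=1$ give $\cJ_\infty=5$ and $\cJ_2\approx3.60$. For any $\gamma>0$ we have $c_1<0$, so $H_L<0$ for large $L$. This proves the following.

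\begin{corollary}
For every $\nu\ge2$ and $\gamma>0$, we have $\cJ^+(\gamma)<\cJ_\infty(\gamma)$.
\end{corollary}

\section{Optimality of the lazy strategy}

In this section $M$ is nonnegative and all loops are waits. Put $a_j=M_{jj}$, $b_j=1-a_j$ and $p^j_t=M^te_j$. We use the identity
\begin{equation}\label{id}
\|up'-vp\|^2=uv\|p'-p\|^2+(u-v)^2\|p\|^2+u(u-v)(\|p'\|^2-\|p\|^2).
\end{equation}
Since $p^k_{t+1}-a_kp^k_t=\sum_{j\ne k}M_{jk}p^j_t$ is a sum of nonnegative vectors,
\begin{equation}\label{pos}
\|p^k_{t+1}-a_kp^k_t\|^2\ge\sum_{j\ne k}M_{jk}^2\|p^j_t\|^2 .
\end{equation}
Also $\|M^t-E\|$ is nonincreasing, so $\|M^T\|^2\le1+J/T=o(N)$.

\subsection{Equal self-weights}

\begin{proposition}
Let $\nu\ge3$ and $\gamma\ge0$. A nonnegative strategy whose diagonal entries are equal and positive has $J/N\ge\min_{(0,1]}f-o(1)$.
\end{proposition}

\begin{proof}
Let $a=1-b$ be the diagonal entry. Since $J/N$ is bounded, $b$ is bounded away from zero. Put $V=N^{-1}\sum_{t<T}\|M^t\|^2$ and $U=N^{-1}\sum_{t\ge0}\|M^{t+1}-M^t\|^2$, and let $f_0$ be $f$ for $\gamma=0$. Up to $o(1)$,
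$$V\ge f_0(b),\qquad \sigma^2b^2V+aU\ge b,\qquad U\ge b/(2-b).$$
The first inequality follows from $\|M^t\|^2\ge\sum_\pi m_\pi(t)^2$ and the Cauchy--Schwarz inequality, since at most $d^n$ routes with $n$ jumps leave a vertex. The second follows from (\ref{id}) and (\ref{pos}). For the third, Schur's inequality bounds $U$ below by the mean of $(1-{\rm Re}\,z)/(1+{\rm Re}\,z)$ over the eigenvalues $z$ of $M$, and Jensen's inequality applies.

If $\gamma\sigma^2b^2\le a$, the first two inequalities give
$$V+\gamma U\ge(1-\gamma\sigma^2b^2/a)f_0(b)+\gamma b/a=f(b).$$
Otherwise the last two give $V+\gamma U\ge(\sigma^{-2}+\gamma b^2)/(b(2-b))$. This function of $b$ is smallest where $\gamma\sigma^2b^2=1-b$, and it equals $f$ there.
\end{proof}

\subsection{Arbitrary self-weights}

\begin{theorem}\label{th:lazy}
There are absolute constants $\nu_0$ and $C_0$ such that, for $\nu\ge\nu_0$ and $\gamma\ge C_0/\nu^2$,
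$$\cJ^+(\gamma)=\min_{0<b\le1}f(b).$$
If $\nu\ge\nu_0$ and we admit only nonnegative strategies with at most $\nu-1$ nonzero off-diagonal entries per row, the optimal cost per agent is $\min f$ for every $\gamma\ge0$.
\end{theorem}

The proof compares the response of $M$ with that of the lazy strategy, route by route. Unequal self-weights produce errors, which are paid for by the remainder of a completed square.

Define $\alpha\in[0,1)$ by $\gamma=\alpha/(1-\alpha)^2$. This is the optimal pole when the degree is unconstrained. Put
$$\beta=1-\alpha,\qquad\lambda=\alpha/\sqrt d,\qquad\varepsilon=\lambda+1/d .$$
For the rest of this section $d$ is large. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute. In particular they do not depend on $\gamma$.

\begin{lemma}\label{lem:crit}
The function $f$ has a critical point $b=1-a\in(0,1)$ with
$$a=\alpha+\frac{\beta^2}{(1+\alpha)d}+O(\beta/d^2).$$
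\end{lemma}

\begin{proof}
By (\ref{f}),
$$\beta f(\beta s)=\frac1{\sigma sr}+\frac{\alpha s(4-\sigma^2\beta s-\sigma r)}{r(r+\sigma\beta s)} .$$
This is analytic in $(s,\alpha,1/d)$ near the compact set $\{1\}\times[0,1]\times\{0\}$. At $1/d=0$ it equals $1+(1-s)^2/(s(2-\beta s))$, which has a nondegenerate minimum at $s=1$. The implicit function theorem gives a critical point with an expansion in $1/d$ that is uniform in $\alpha$. To find the first coefficient, write
$$\beta^2f=\beta+\frac{(a-\alpha)^2}{1-a^2}+\frac{b^2}d\int\frac{|1-\alpha z|^2}{|1-az|^4}+\cdots$$
and note that the derivative of the third term with respect to $a$, at $a=\alpha$, is $-2\beta/((1+\alpha)^2d)$.
\end{proof}

From now on $a$ and $b$ denote this point, and $\rho=a+b/d$. The lemma gives
\begin{equation}\label{sizes}
a\asymp\rho\asymp\alpha+1/d,\qquad b\asymp1-\rho\asymp\beta,\qquad a-b/d\ge\alpha/2-C/d^2 .
\end{equation}
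We measure the deviation of agent $j$ by
$$\Delta_j=b_j-b,\qquad D_j=\min(\Delta_j^2/\beta,\,|\Delta_j|).$$
Call $j$ \emph{fast} if $b_j>2\beta$. In that case $D_j\asymp b_j$. Call $j$ \emph{forgetful} if it reads $\nu$ other agents, which forces $a_j=0$. Let $N_f$ be the number of forgetful agents.

\subsection{Completing the square}

For a rate $b'=1-a'\le2\beta$, define $u>v\ge0$ and $\kappa$ by
$$(u-v)^2=\beta^2-\lambda\sigma^2b'^2,\qquad uv=\alpha-\lambda a',\qquad\kappa=u(u-v)+\lambda b'=u^2-\alpha+\lambda .$$
Equivalently, on the unit circle,
\begin{equation}\label{fact}
|u-vz|^2=|1-\alpha z|^2-\lambda\big(|1-a'z|^2-b'^2/d\big).
\end{equation}
For $b'>2\beta$ put $(u,v,\kappa)=(1,\alpha,\beta)$. In both cases $u=1+O(\lambda)$, and $u-v$ and $\kappa$ are $\beta(1+O(\lambda))$. For $b'\le2\beta$, the first derivatives of $u,v,\kappa$ in $b'$ are $O(\lambda)$ and the second derivatives are $O(\lambda/\beta)$.

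Write $u_j,v_j,\kappa_j$ for the values at $b_j$, and from now on $u,v$ for the values at $b$. Put $\alpha_j=v_j/u_j\le1-c\beta$, $\xi_j=u_ja_j-v_j$ and $\xi=ua-v$. Then
\begin{equation}\label{xi}
\xi_j-\xi=-(1+O(\varepsilon))\Delta_j,\qquad \frac{c\beta}{\varepsilon d^2}\le\xi\le\frac{C\beta}d .
\end{equation}
The bounds on $\xi$ follow from Lemma~\ref{lem:crit} and the identity
$$\xi(u-va)=(a-\alpha)(1-\alpha a)+\lambda ab^2/d,$$
in which $u-va\asymp1-\alpha a\asymp\beta$. The lower bound comes from the first term if $\alpha<1/2$, and from the second otherwise. In particular $\xi\ge c\beta d^{-3/2}$. The purpose of $\lambda$ is to keep $\xi$ positive for large $\gamma$. The first formula in (\ref{xi}) follows from the derivative bounds, or from $\xi_j=\beta-b_j$ if $j$ is fast.

Let $G(t)$ be the matrix with columns $u_jp^j_{t+1}-v_jp^j_t$, and let $V_j=\sum_{t<T}\|p^j_t\|^2$.

\begin{lemma}\label{lem:square}
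There are numbers $0\le\zeta_j\le C\beta^2/d$ with $\sum_j\zeta_j\le C\beta\big(\sum_jD_j/d+N_f/d^2\big)$ such that
$$\beta^2J\ge\sum_{t<T}\|G(t)\|^2+\sum_j\kappa_j-\lambda\sum_j\zeta_jV_j-o(N).$$
\end{lemma}

\begin{proof}
For fast $j$ put $\zeta_j=0$. Otherwise let $F_j$ be the total weight that $j$ gives to fast agents, and put $\zeta_j=4\beta F_j/d$, increased by $4\beta^2/d^2$ if $j$ is forgetful. The column sums give $\sum_jF_j\le\sum_{k\text{ fast}}b_k$, which proves the bounds on $\zeta_j$.

For $j$ not fast, the Cauchy--Schwarz inequality shows that the sum of $M_{jk}^2$ over the agents $k\neq j$ that are not fast is at least $b_j^2/d-\zeta_j$. Hence (\ref{pos}) gives
$$\sum_{j\text{ not fast}}\big(\|p^j_{t+1}-a_jp^j_t\|^2-(b_j^2/d-\zeta_j)\|p^j_t\|^2\big)\ge0 .$$
Subtract $\lambda$ times this from $\beta^2\|M^t\|^2+\alpha\|M^{t+1}-M^t\|^2$. By (\ref{id}), column $j$ then contributes
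$$\|G(t)e_j\|^2+\kappa_j(\|p^j_t\|^2-\|p^j_{t+1}\|^2)-\lambda\zeta_j\|p^j_t\|^2 .$$
Summing over $j$ and $t<T$ ends the proof.
\end{proof}

\subsection{Comparison along routes}

For a route $\pi$ from $i$ to $j$ put $g_\pi(t)=u_jm_\pi(t+1)-v_jm_\pi(t)$. Then $G_{ij}(t)$ is the sum of these numbers over the routes from $i$ to $j$. In the lazy strategy, a route with $n$ jumps gives the value $y_n(t)\ge0$ defined by
$$\sum_ny_n(t)s^n=(\xi+ubs/d)(a+bs/d)^t .$$
This generating function shows that
\begin{equation}\label{ybounds}
\sum_ny_n(t)\le\frac{C\beta}d\rho^t,\qquad
\sum_{n\ge2}y_n(t)\le\frac{C\beta^2}{d^2}t\rho^{t-1},\qquad
|y_n(t+1)-y_n(t)|\le\frac{C\beta^2}d\rho^t .
\end{equation}

At each forgetful agent, mark one outgoing arc of weight at most $1/\nu$. For a route with $n$ jumps, put $y_\pi(t)=y_n(t)$ if $t=0$ or if $\pi$ has no marked arc. Otherwise put $y_\pi(t)=0$. Let $Y_{ij}(t)$ be the \emph{maximum} of $y_\pi(t)$ over the routes from $i$ to $j$, or $0$ if there is none.

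Fix a small absolute constant $c_0$. For $t\le c_0/\beta$ we have $a^t\ge1/2$. For these $t$, (\ref{xi}) and (\ref{ybounds}) give $y_n(t)\le\xi a^t/2$ for $n\ge2$. A closed route cannot have exactly one jump, so $Y_{jj}(t)=\xi a^t$. Let $K_j(t)$ be the sum of $g_\pi(t)$ over the closed routes at $j$ with $n\ge2$, and put
$$R_j=\sum_{t<T}\|(G(t)-Y(t))e_j\|^2,\qquad S_j=\frac\xi2\sum_{t\le c_0/\beta}|K_j(t)| .$$

\begin{lemma}\label{lem:compare}
We have
$$\sum_{t<T}\|G(t)\|^2+\sum_j\kappa_j\ge N\beta^2f(b)+\sum_j(R_j+S_j-C\varepsilon D_j)-N_f\frac{u^2b^2+Ca}{d^2}-o(N).$$
\end{lemma}

\begin{proof}
At each time, with $i$ and $j$ denoting the ends of $\pi$,
\begin{equation}\label{split}
\|G\|^2=\|G-Y\|^2-\|Y\|^2+2\sum_\pi g_\pi y_\pi+\sum_\pi(2|g_\pi|-4g_\pi^-)(Y_{ij}-y_\pi).
\end{equation}
After summation over $t$, the terms with $|g_\pi|$ give at least $\sum_jS_j$. At most $d^n$ unmarked routes with $n$ jumps leave a vertex, so
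$$\sum_t\|Y(t)\|^2\le N\sum_{n,t}d^ny_n(t)^2+N_f(ub/d)^2 .$$
It remains to treat the negative parts and the linear term.

\emph{Negative parts, routes without jumps.} Here $g_\pi(t)=\xi_ja_j^t$. If $\xi_j<0$, then (\ref{xi}) gives $\Delta_j\ge\xi/2$, and hence $|\xi_j|\le2\Delta_j\le C\varepsilon d^2D_j$. By (\ref{ybounds}), $\sum_t(Y_{jj}(t)-y_0(t))\le C/d^2$. The loss is at most $C\varepsilon D_j$.

\emph{Negative parts, other routes.} The number $g_\pi(t)$ is the coefficient of $z^{t+1}$ in $(u_j-v_jz)\hat m_\pi(z)$. By (\ref{gen}), this series is the product of a series with nonnegative coefficients and
$$h(z)=\frac{1-\alpha_jz}{(1-a_iz)(1-a_jz)}=\frac1{1-a_+z}-\frac{(\alpha_j-a_-)z}{(1-a_+z)(1-a_-z)},$$
where $a_+=\max(a_i,a_j)$ and $a_-=\min(a_i,a_j)$. Let $h^-$ be the series of the negative parts of the coefficients of $h$. It vanishes unless $a_+<\alpha_j$, so assume this. Then $b_i,b_j\ge c\beta$. By (\ref{xi}), $e:=\max(\Delta_i,\Delta_j)$ is positive and $\alpha_j-a_-\le2e$. We claim that
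\begin{equation}\label{hneg}
h^-(\rho)\le C(D_i+D_j)/(b_ib_j).
\end{equation}
If $e\ge\beta a/2$, this follows from $h^-(\rho)\le2e\rho/(b_ib_j)$ and $\rho\asymp a$. If $e<\beta a/2$, then $a_+\ge a/2$ and $b_i,b_j\le C\beta$. The coefficient of $z^t$ in $h$ is at least $a_+^{t-1}(a_+-2et)\ge-(et)^2/a_+$. So $h^-(\rho)\le Ce^2/\beta^3$, and (\ref{hneg}) follows again.

Since $1-a_i\rho\le Cb_i$, and likewise for $j$, we obtain
$$\sum_t\rho^{t+1}g_\pi^-(t)\le C(D_i+D_j)\,\hat m_\pi(\rho).$$
The sum of $\hat m_\pi(\rho)$ over the routes with $n\ge1$ and a given first vertex, or a given last vertex, is at most $\sum_{t\ge1}\rho^t\le C\rho/\beta$. As $Y_{ij}(t)\le C\beta\rho^t/d$, the total loss is at most $C\sum_jD_j/d$.

\emph{The linear term.} Extend the sum to all $t$, at a cost $o(N)$, and rewrite it as
$$\sum_{t,\pi}m_\pi(t)\big(u_jy_\pi(t-1)-v_jy_\pi(t)\big),\qquad y_\pi(-1)=0 .$$
Put $r_j(t,n)=u_jy_n(t-1)-v_jy_n(t)$. For $t\ge1$, (\ref{ybounds}) gives $|r_j(t,n)|\le C\chi_t$, where $\chi_t=\beta^2\rho^{t-1}/d$.

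The marks do not decrease the terms with $t\le1$. The walks of length $t$ that use a marked arc have total weight at most $tN_f/\nu$. So the marks cost at most $C\sum_{t\ge2}t\chi_tN_f/\nu\le CaN_f/d^2$.

Let $Z_t$ be the Markov chain with matrix $M$ and uniform initial law, and let $n_t$ be its number of jumps up to time $t$. We are left with $NQ$, where
$$Q=\EE\,\kappa_{Z_0}+2\sum_t\EE\,r_{Z_t}(t,n_t)-\sum_{n,t}d^ny_n(t)^2 .$$
If all rates are equal to some $b'$ near $b$, then $Q$ is a smooth function $Q(b')$. Let $y'_n(t)$ be defined from $b'$ as $y_n(t)$ is from $b$. Dividing (\ref{fact}) by $|1-a'z|^2-b'^2/d$ and integrating gives $\beta^2f(b')=\kappa(b')+\sum d^ny'_n(t)^2$. Therefore
$$Q(b')=\beta^2f(b')-\sum_{n,t}d^n\big(y'_n(t)-y_n(t)\big)^2 .$$
It follows that $Q(b)=\beta^2f(b)$ and $Q'(b)=0$. Let $\bar\Delta$ and $\bar D$ be the averages of $\Delta_j$ and $D_j$. The lemma is proved once we show that
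\begin{equation}\label{taylor}
Q=Q(b)+Q'(b)\bar\Delta+O(\varepsilon\bar D).
\end{equation}

Let $|\psi|\le1$, and let $\langle\psi\rangle_t$ be the mean of $\psi$ under the binomial law with parameters $t$ and $b$. The reversed chain has matrix $M^T$, so it also leaves $j$ with probability $b_j$. Coupling its jumps with independent trials of probability $b$ gives
$$\big|\EE[\psi(n_t)\mid Z_t]-\langle\psi\rangle_t\big|\le2\min\Big(1,\sum_{s=1}^t\EE\big[\,|\Delta_{Z_s}|\ \big|\ Z_t\big]\Big).$$
Use the first alternative when $Z_t$ is fast. Otherwise use the second, together with the bound $|\Delta_i\Delta_j|\le C\beta(D_i+D_j)$, which holds when $j$ is not fast. This yields
\begin{equation}\label{t1}
\EE[\Delta_{Z_t}\psi(n_t)]=\bar\Delta\langle\psi\rangle_t+O((1+\beta t)\bar D).
\end{equation}
Next replace the steps by independent trials one at a time, as in Lindeberg's method. With $\psi_s(n)=\langle\psi(n+1+\cdot)-\psi(n+\cdot)\rangle_{t-s-1}$, we get from (\ref{t1})
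\begin{equation}\label{t2}
\EE\psi(n_t)-\langle\psi\rangle_t=\sum_{s<t}\EE[\Delta_{Z_s}\psi_s(n_s)]=\bar\Delta\,\partial_b\langle\psi\rangle_t+O(t(1+\beta t)\bar D).
\end{equation}

Let $r$ and $r'$ be the value and the derivative of $r_j$ at $b_j=b$. For $t\ge1$, the estimates on $u$ and $v$ give $|r'|\le C\lambda\chi_t/\beta$ and
$$r_j=r+\Delta_jr'+O(\lambda\chi_tD_j/\beta).$$
This includes fast $j$, for which $r_j-r=O(\lambda\chi_t)$ and $D_j\asymp\Delta_j\ge c\beta$. In the same way, the term $\kappa_j-2v_j\xi$ at time zero differs from its first-order expansion by $O(\lambda D_j)$. Apply (\ref{t2}) to $r$ and (\ref{t1}) to $r'$. Since
$$\sum_{t\ge1}\chi_t(1+\beta t)(t+\lambda/\beta)\le C/d,$$
we obtain (\ref{taylor}).
\end{proof}

\subsection{The remainder pays for the errors}

\begin{lemma}\label{lem:stab}
For $T>c_0/\beta$ and every $j$,
$$V_j\le C(1/\beta+R_j/\beta^2),\qquad R_j\ge(1-C\varepsilon)\Delta_j^2,\qquad R_j+S_j\ge c\,d^{-1/4}D_j .$$
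\end{lemma}

\begin{proof}
Write $p_t=p^j_t$. Solve $p_{t+1}=\alpha_jp_t+G(t)e_j/u_j$, splitting $G$ as $Y+(G-Y)$. For $t<T$ this gives $p_t=\alpha_j^te_j+p'_t+p''_t$, where
$$\|p'_t\|_\infty\le\frac{C\beta t}d(1-c\beta)^{t-1},\qquad\|p''_t\|^2\le CtR_j,\qquad\sum_{t<T}\|p''_t\|^2\le CR_j/\beta^2 .$$
Taking inner products with the probability vectors $p_t$ gives $V_j\le C/\beta+C\sqrt{V_jR_j}/\beta$, which is the first claim. The second follows from $(G-Y)_{jj}(0)=\xi_j-\xi$.

For the third, put $\hat b=\max(\beta,b_j)$. For $t\le c_0/\hat b$,
$$(G-Y)_{jj}(t)=(\xi_j-\xi)p_t(j)+\xi(p_t(j)-a^t)+u_j\sum_{k\ne j}M_{jk}p_t(k).$$
Since $1-b_jt\le p_t(j)\le1$, the modulus of this entry is at least
$$|\Delta_j|/2-C\hat b\big(\beta t/d+\sqrt{tR_j}\big).$$
Take $t_0=(c/\hat b)\min(1,d|\Delta_j|/\beta)$ with $c$ small. Then either $C\hat b\sqrt{t_0R_j}\ge|\Delta_j|/8$, or the modulus is at least $|\Delta_j|/8$ for all integers $0\le t\le t_0$. As $\hat bt_0\le1$, in both cases
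$$R_j\ge ct_0\Delta_j^2\ge cD_j\min(1,d|\Delta_j|/\beta).$$
This suffices when $|\Delta_j|\ge\beta d^{-5/4}$.

Suppose now that $|\Delta_j|<\beta d^{-5/4}$. For $t\le c_0/\beta$ we have $(G-Y)_{jj}(t)=\xi_ja_j^t-\xi a^t+K_j(t)$, and $|\xi_ja_j^t-\xi a^t|\ge|\Delta_j|/2$. At each such time, either this entry or $K_j(t)$ has modulus at least $|\Delta_j|/4$. Hence
$$R_j+S_j\ge(c/\beta)\min(\Delta_j^2,\xi|\Delta_j|).$$
The claim follows from $\xi\ge c\beta d^{-3/2}$.
\end{proof}

\emph{Proof of Theorem~\ref{th:lazy}.} Combine Lemmas~\ref{lem:square} and~\ref{lem:compare} with the bound on $V_j$ and with $\lambda\le Ca$. This gives
$$\beta^2(J-Nf(b))\ge\sum_j\big[(1-C\varepsilon)R_j+S_j-C\varepsilon D_j\big]-N_f\frac{u^2b^2+Ca}{d^2}-o(N).$$
Since $\varepsilon\le2d^{-1/2}$, every bracket is nonnegative for large $d$. If $N_f=0$, we conclude that $J/N\ge f(b)-o(1)$.

A forgetful agent has $\Delta_j=a$ and $D_j\le Ca^2$, so its bracket is at least $(1-C\varepsilon)a^2$. Suppose that $\gamma\ge C_0/\nu^2$ with $C_0$ large, and note that $\alpha\ge\min(\gamma/4,1/2)$. By (\ref{sizes}), $a\ge b/d$, and the net contribution of a forgetful agent is at least
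$$a\,(a-b/d-C\varepsilon a-C/d^2)\ge a\,(\alpha/4-C/d^2)\ge0 .$$
So again $J/N\ge f(b)-o(1)$. By Proposition~\ref{prop:cost}, every value of $f$ is attained in the limit. Hence $f(b)=\min f$, and this is the optimal cost. \hfill$\blacksquare$

The order $\nu^{-2}$ of the threshold cannot be improved. Let $\gamma\le x^2$. Lemma~\ref{lem:crit} gives $\min f=f(\bx)-O(x^4)$, and $f(\bx)$ is given by the formula for $\cJ_L$ with $L=1$. From (\ref{HL}),
$$H_1=2x^3-\theta x+O(x^4),\qquad H_2=-\theta x/2+O(x^4).$$
For large $\nu$, two layers therefore beat every lazy de Bruijn strategy.

\section{Optimality of the layered strategies}

We now fix $\nu\ge2$ and allow weights of any sign. The symbols introduced in Section V are no longer in force. Put
$$g_1=\frac{x(1+x)}{\bx^2},\qquad g_2=\frac{2x^2}{(1-x^2)\bx^2},\qquad
\theta_L=\frac{g_2}{g_1}x^L(\bx L+1+x).$$
By Lemma~\ref{lem:runs}, an isolated visit gains $\theta g_1$, and a gap of length $\ell$ costs about $g_2x^\ell$. To leading order, $\theta_L$ is the value of $\theta=2\gamma/(1+2\gamma)$ at which $L$ and $L+1$ layers are equally good.

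\begin{theorem}\label{th:layer}
For every $\nu\ge2$ there is $L_0$ such that, if $L\ge L_0$ and
\begin{equation}\label{plateau}
(1+\nu^{-L/200})\,\theta_L\le\theta\le(1-\nu^{-L/200})\,\theta_{L-1},
\end{equation}
then $\cJ(\gamma)=\cJ^+(\gamma)=\cJ_L(\gamma)$. Moreover, along any sequence of strategies with $N\to\infty$ and $J/N\to\cJ(\gamma)$, the fraction of agents with $M_{ii}\ne0$ tends to $\nu/(L(\nu-1)+1)$.
\end{theorem}

In the proof, constants depend only on $\nu$, and $L$ is large. The symbol $o_L(1)$ denotes a quantity that tends to zero as $L\to\infty$, uniformly in $M$, $N$, $T$ and $\theta$. Recall that $q=x^L$, so that $\theta\asymp Lq$.

\subsection{Rounding to a regular graph}

Enlarge the support of $M$ to a $0$--$1$ matrix $A'$ with exactly $\nu$ ones in each row. Let $n_t(i,j)$ be the number of its walks of length $t$ from $i$ to $j$, and put
$$e_t(i,j)=(M^t_{ij})^2-2x^tM^t_{ij}+x^{2t}n_t(i,j).$$
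If $n_t(i,j)=0$, this is zero. Otherwise, with $\omega,\omega'$ ranging over those walks,
\begin{equation}\label{excess}
e_t(i,j)=(M^t_{ij}-x^t)^2+x^{2t}(n_t(i,j)-1)=\sum_\omega(M(\omega)-x^t)^2+\sum_{\omega\ne\omega'}M(\omega)M(\omega').
\end{equation}
So $e_t\ge0$, and the row sums give $\sum_{i,j}e_t(i,j)=\|M^t\|^2-Nx^t$. This is a quantitative form of the path count in \cite{DCZ}, and it shows that $\cJ(0)=\cJ_\infty(0)$. Put
$$\cE=\frac1N\sum_{t\le L}\sum_{i,j}e_t(i,j),\qquad\tau=q^{0.05},\qquad\eta=q^{0.1}.$$

If column $j$ of $A'$ has $k>\nu$ ones, its column sum in $M$ forces $\sum_ie_1(i,j)\ge x^2(k-\nu)^2/k\ge c(k-\nu)$. By redirecting at most $CN\cE$ arcs, we therefore obtain a multigraph $A$ with all in-degrees and out-degrees equal to $\nu$.

Call a vertex $i$ \emph{bad} if one of its outgoing arcs was redirected, or if $|\nu M_{ij}-1|>\eta$ on one of its outgoing arcs in $A'$. The other vertices are \emph{good}. The fraction $p_b$ of bad vertices is at most $Cq^{-0.2}\cE$. The waits are the loops at good vertices.

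Give each arc of $A$ the weight $x(1+\delta)$, where $\delta=\nu M_{ij}-1$ on arcs leaving good vertices and $\delta=0$ on the others. A walk or route is \emph{good} if all its vertices are. Good walks and their weights are the same in $A$ and in $A'$. Let $X_t$ be the stationary simple random walk on $A$, and let $\delta_s$ be the value of $\delta$ on the step from $X_s$ to $X_{s+1}$. Then $\EE\delta_s^2\le C\cE$.

For $s<L$ we have
\begin{equation}\label{coll}
\mathbb P\big(X_0,\dots,X_s\text{ are good and }n_{s+1}(X_0,X_s)\ge2\big)\le C\nu^s\cE .
\end{equation}
Indeed, by (\ref{excess}) at most $\nu^{2s+2}N\cE$ pairs have $n_{s+1}\ge2$. Each is joined by at most $1+\nu^{2s}e_s(i,j)$ good walks of length $s$, and each such walk has probability $x^s/N$.

Let $\phi_\ell$ be the frequency of gaps of length $\ell$, and let $\phi_\infty$ be the probability that the walk never meets a lazy vertex. Then
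\begin{equation}\label{mass}
\phi_\infty+\sum_\ell\phi_\ell(\ell+w)=1 .
\end{equation}
Let $p=1-\phi_L(L+w)$ be the probability that a given step is not in a gap of length $L$. Define
$$\mu=\frac{\theta g_1-g_2q}{L+w},\qquad W(\ell)=g_2x^\ell-\theta g_1+\mu(\ell+w),\qquad\cW=\mu\phi_\infty+\sum_{\ell\ge0.9L}\phi_\ell W(\ell).$$
Here $\mu\asymp q$, the function $W$ is convex, and
$$W(L)=0,\qquad W(L+1)=\frac{g_1(\theta-\theta_L)}{L+w},\qquad W(L-1)=\frac{g_1(\theta_{L-1}-\theta)}{L+w}.$$
So (\ref{plateau}) gives $W(\ell)\ge cq^{1.005}|\ell-L|$. It also gives $W(\ell)\ge cq^{0.005}x^\ell$ for $\ell\ne L$, because $W(\ell)\ge g_2\bx x^\ell-\mu\ge x^{\ell-L+1}W(L-1)$ when $\ell<L$.

For $\ell<0.9L$, a wait can be added at either end of the jumps of a gap. Hence (\ref{coll}) gives $\phi_\ell\le C\nu^\ell\cE+(\ell+1)p_b$.

Call a quantity \emph{negligible} if it is $o_L(1)(\cW+\tau\cE)$. By the preceding bounds, the following are negligible, even after multiplication by a fixed power of $L$:
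\begin{equation}\label{negl}
\begin{gathered}
q^{0.06}\cE,\qquad q^{0.3}p_b,\qquad q^{1.01}p,\qquad q\sum_{\ell<0.9L}\phi_\ell,\\
q^{0.3}\sum_{\ell\ne L}\phi_\ell x^\ell,\qquad\tau\sum_{0.9L\le\ell<L}\phi_\ell x^\ell .
\end{gathered}
\end{equation}

\subsection{Reduction to single routes}

Let $\tau_t=\tau$ for $t\le L$, and $\tau_t=0$ otherwise. For a route $\pi$ of $A$, let $P_\pi(t)$ be the sum of the products of the weights over the ordered pairs of distinct walks of length $t$ with route $\pi$. Put
$$h_\pi(t)=\tfrac12(1-\tau_t)P_\pi(t)+\tfrac12(1-\tau_{t+1})P_\pi(t+1)-\theta\,m_\pi(t)m_\pi(t+1).$$
Let $k$ be the number of visits of $\pi$. If $k=0$, then $h_\pi=0$. If $k\ge1$, adding a wait at the first visit shows that
\begin{equation}\label{addwait}
m_\pi(t)\le2\nu\,m_\pi(t+1).
\end{equation}
If $k\ge2$ and $m_\pi(t)>0$, every walk of length $t+1$ with route $\pi$ has a wait. Moving that wait to another visit changes the weight by a factor of at most $2$, so $m_\pi(t+1)^2\le3P_\pi(t+1)$. Since $\theta$ is small, $h_\pi(t)\ge0$ whenever $k\ge2$.

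We \emph{retain} the routes with $k=1$, those with $k=2$ whose inner gap is at least $0.9L$, and those with $k\ge3$ whose inner gaps all equal $L$. Put
$$\Sigma=\frac1N\sum_{t\ge0}\ \sum_{\pi\text{ retained}}h_\pi(t).$$
A retained route carries at most $\max(t+1,({\rm e}(L+1))^{t/L})$ walks of length $t$. So $m_\pi(t)\le y_t:=Cx^{0.99t}$, with $C\ge1$. Consequently, for retained routes,
\begin{equation}\label{hbound}
h_\pi(t)\le0\quad(t<0.9L),\qquad h_\pi(t)\le\tfrac12y_tm_\pi(t)+\tfrac12y_{t+1}m_\pi(t+1)\quad(t\ge0.9L).
\end{equation}

A \emph{shortcut} is a good walk with no lazy vertex whose ends are also joined in $A'$ by a walk one step longer. Let $s_t$ be the probability that $X_0,\dots,X_t$ is a shortcut. Note that $s_0=0$.

\begin{lemma}\label{lem:entry}
Up to a negligible term,
$$\frac{J/N-\cJ_\infty}{1+2\gamma}\ge\tau\cE+\Sigma-(1+o_L(1))\,\theta\sum_{t=1}^{2L}x^{t+1}s_t-o(1).$$
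\end{lemma}

\begin{proof}
With $M_t=M^t-E$, formula (\ref{cost}) reads
$$J=\frac{N-1}2+(1+2\gamma)\sum_t\big(\tfrac12\|M_t\|^2+\tfrac12\|M_{t+1}\|^2-\theta\langle M_t,M_{t+1}\rangle\big).$$
All terms of the sum are nonnegative. After truncation at $T$, the left side of the lemma is therefore at least $\tau\cE+N^{-1}\sum_{t<T}\sum_{i,j}h_t(i,j)-o(1)$, where
$$h_t(i,j)=\tfrac12(1-\tau_t)e_t(i,j)+\tfrac12(1-\tau_{t+1})e_{t+1}(i,j)-\theta M^t_{ij}M^{t+1}_{ij}.$$

Fix $t$. Call the pair $(i,j)$ \emph{spoiled} if it is joined in $A'$ by a walk of length $t$ or $t+1$ that is not good. If $t>2L$, call it spoiled also when it is joined by a walk of length $t$ with no lazy vertex. Classifying walks by their first bad vertex shows that the number of spoiled pairs is at most
$$CN\nu^t\big((t+2)p_b+p\,1_{t>2L}\big).$$

\emph{Spoiled pairs.} From $|M^s_{ij}|\le x^s+\sqrt{e_s(i,j)}$ we get
$$h_t\ge\tfrac14(e_t+e_{t+1})-C\theta x^{2t}.$$
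For $t<0.9L$ we simply use $e_t,e_{t+1}\ge0$. For $t\ge0.9L$ we use $\frac14e_s(i,j)\ge\frac12y_sM^s_{ij}-y_s^2$, with $s=t$ and $s=t+1$.

The good rows are stochastic, so the good walks of length $s$ have total weight at most $N$. The entries of $M^s$ sum to $N$, and unspoiled entries consist of good walks only. Hence the sum of $M^s_{ij}$ over spoiled pairs is at least the total weight of the good walks of length $s$ that join spoiled pairs. This holds whatever the signs and sizes of the other weights.

By (\ref{hbound}), the sum of $h_t$ over spoiled pairs is thus at least the sum of $h_\pi(t)$ over the good retained routes joining them, minus $C(\theta x^{2t}+y_t^21_{t\ge0.9L})$ per pair. After summation over $t$ and division by $N$, the error is $O(q^{0.8}p_b+q^{1.9}p)$, which is negligible.

\emph{Unspoiled pairs.} All walks involved have positive weight. Keep only the last sum in (\ref{excess}). Pairs of walks with the same route give $\sum_\pi h_\pi(t)$, and the routes that are not retained can be dropped. Pairs with different routes give at least
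\begin{equation}\label{cross}
\sum_{\pi\ne\pi'}\Big(\tfrac14m_\pi(t)m_{\pi'}(t)+\tfrac14m_\pi(t+1)m_{\pi'}(t+1)-\theta\,m_\pi(t)m_{\pi'}(t+1)\Big).
\end{equation}
We distinguish three kinds of nonzero negative terms. Each kind uses only an $o_L(1)$ fraction of the positive terms in (\ref{cross}).
\begin{itemize}
\item If $\pi$ has a visit, the term is absorbed by (\ref{addwait}).
\item Suppose that $\pi$ has no visit, so that $t\le2L$, and that $m_{\pi'}(t)>0$. Deleting a wait gives $m_{\pi'}(t+1)\le(t+1)m_{\pi'}(t)$. The term is absorbed because $\theta L=o_L(1)$.
\item The remaining terms pair the $n$ walks of length $t$ without a lazy vertex with the $n'$ walks of length $t+1$ without a wait. Their weights are $(1+o_L(1))x^t$ and $(1+o_L(1))x^{t+1}$. Since $nn'\le1+n(n-1)+n'(n'-1)$, all but $(1+o_L(1))\theta x^{2t+1}$ is absorbed.
\end{itemize}
The last loss occurs only if a shortcut of length $t\le 2L$ joins $i$ to $j$. There are at most $N\nu^ts_t$ such pairs.

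Finally, by (\ref{hbound}), the retained routes that are not good add at most $Cq^{0.8}p_b$ to $\Sigma$. The times $t\ge T$ add $o(1)$.
\end{proof}

\subsection{Unequal weights do not help}

Let $\Sigma_0$ be the value of $\Sigma$ when $\delta$ is replaced by zero.

\begin{lemma}\label{lem:pin}
The difference $\Sigma-\Sigma_0$ is negligible.
\end{lemma}

\begin{proof}
The sum $\Sigma$ is a linear combination of products of the weights of two walks with the same route. Expand each product by the inequality
$$\Big|\prod_{i=1}^n(1+\delta^{(i)})-1-\sum_i\delta^{(i)}\Big|\le n(1+\eta)^n\sum_i(\delta^{(i)})^2,$$
valid for $|\delta^{(i)}|\le\eta$. Assign each resulting term to the walk that contains its arc, and sum over the other walk. This gives
$$\Sigma-\Sigma_0=\sum_t\sum_{0\le s<t}\EE[\delta_s\psi_t]+O(q^{0.85}\cE),\qquad|\psi_t|\le C(\theta+1_{t\ge0.9L})x^{0.99t}.$$
Here $\psi_t$ depends only on which of $X_0,\dots,X_t$ are lazy and on which steps between them are waits. We claim that every function $\psi$ of this kind with $|\psi|\le1$ satisfies
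\begin{equation}\label{pin}
|\EE[\delta_s\psi]|\le C\big(\sqrt{tLp\,\cE}+p_b\big).
\end{equation}
Granting this, $|\Sigma-\Sigma_0|\le Cq^{0.85}(\sqrt{p\cE}+p_b+\cE)$. This is negligible, since $q^{0.85}\sqrt{p\cE}\le q^{1.6}p+q^{0.1}\cE$.

Let $\Omega$ be the event that step $s$ lies in a gap of length $L$, and that the $t+1$ gaps on each side also have length $L$. Then $\mathbb P(\Omega^c)\le CtLp$. By the Cauchy--Schwarz inequality, changing a bounded factor on $\Omega^c$ produces an error within the bound (\ref{pin}).

Let $I_*$ indicate that step $s$ is a wait. For $0\le r<L$, let $I_r$ indicate that it is the $(r+1)$th jump since the last visit. Condition on the sequence of jumps and on whether step $s$ is a wait. This determines $\delta_s$ and $\Omega$, and the remaining waits are independent. So on $\Omega$ we may replace $\psi$ by a combination of $I_*,I_0,\dots,I_{L-1}$ with constant coefficients in $[-1,1]$.

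The row sums give $\EE[\delta_s\mid\text{the walk up to }X_s]=0$. Therefore $\EE[\delta_sI_r]=0$ for $r\ge1$, and $\EE[\delta_s(I_*+I_0)]=0$.

On $\Omega$, the variable $I_0$ indicates that $X_{s+L}$ is the first lazy vertex among $X_{s+1},X_{s+2},\dots$. The column sums give $\EE[\delta_s\mid\text{the walk from }X_{s+1}\text{ on}]=0$, unless $X_{s+1}$ is read by a bad vertex in $A$ or $A'$. That exception has probability at most $2\nu p_b$. So $\EE[\delta_sI_0]$ also satisfies the bound, and (\ref{pin}) follows.
\end{proof}

\subsection{The cost of irregular gaps}

\begin{lemma}\label{lem:gaps}
Up to a negligible term, $\Sigma_0\ge H_L+\cW$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:runs}, each retained $k$-run contributes $c_k$ times (\ref{run}). The only exception is that $c_2$ is lowered by $O(\tau)$ when the inner gap is shorter than $L$. Extract a main part $-\theta g_1$ from each $1$-run, and $g_2x^{\ell_1}$ from each retained $2$-run. Call what is left, for any $k$, the remainder.

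Consider first the runs whose inner and outer gaps all equal $L$. Their remainders are $O(\theta q)$ for $k\le2$ and at most $C^kq^{k-1}$ for $k\ge3$. Their frequency is within $(k+1)p$ of $1/(L+w)$. By (\ref{HL}), their total is $H_L+\mu+O(\theta qp)$.

For the other runs, the remainder is nonnegative if $k\ne2$. If $k=2$, it is at least
$$-Cx^{\ell_1}\big(\theta+\tau1_{\ell_1<L}+x^{\ell_-}+x^{\ell_+}\big),$$
where $\ell_1\ge0.9L$ and one of the three lengths differs from $L$. These losses total at most
$$C\Big(\theta qp+q^{0.9}\sum_{\ell\ne L}\phi_\ell x^\ell+\tau\sum_{0.9L\le\ell<L}\phi_\ell x^\ell\Big),$$
which is negligible. Up to a negligible term, then,
$$\Sigma_0\ge H_L+\mu-\theta g_1\sum_\ell\phi_\ell+g_2\sum_{\ell\ge0.9L}\phi_\ell x^\ell .$$
By (\ref{mass}), the right side is at least $H_L+\cW-\theta g_1\sum_{\ell<0.9L}\phi_\ell$. The last term is negligible.
\end{proof}

Shortcuts reduce the control effort as self-loops do. The next lemma shows that they are too weak to replace them.

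\begin{lemma}\label{lem:short}
Up to a negligible term, $\theta\sum_{t=1}^{2L}x^{t+1}s_t\le\frac12\cW$.
\end{lemma}

\begin{proof}
Consider a shortcut of length $t$ inside a gap of length $L$. Extend it along the walk to the nearer lazy vertex. The result has length at most $\min((L+t)/2,L-1)$. It can be lengthened by one step in two ways: by a wait, or by the longer walk parallel to the shortcut. By (\ref{coll}), such shortcuts have probability at most $CL(\nu^{(L+t)/2}\cE+p_b)$. Their contribution is $O(L^2q^{1/2}\cE)$, which is negligible. The other shortcuts with $t\ge0.02L$ contribute at most $C\theta q^{0.02}p$, which is also negligible.

Let $t<0.02L$. Call a shortcut of length $t$ \emph{crowded} if one of the following lies within $0.85L$ steps of its start: a lazy vertex, or the start of another shortcut of length $t$ that has no step in common with it. Suppose that no bad vertex lies within $L$ steps. In the first case, we obtain as before a good segment of length at most $0.87L$ that can be lengthened in two ways. In the second case, take the segment spanned by the two shortcuts and lengthen either of them. The two results differ, since otherwise the last vertex of the earlier shortcut would carry a loop. By (\ref{coll}), crowded shortcuts have probability at most $CL(q^{-0.87}\cE+p_b)$. After multiplication by $\theta$, this is negligible.

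Among the shortcuts of length $t$ that are not crowded, at most $t$ start in any time interval of length $0.85L$. None starts within $0.85L$ steps of a visit. A gap of length $\ell\le1.7L$ therefore contains none, and a longer gap contains at most
$$t\big(\ell/(0.85L)-1\big)\le\tfrac32t(\ell/L-1).$$
Those on walks that never meet a lazy vertex have frequency at most $\frac32t\phi_\infty/L$. Since $\sum_ttx^{t+1}=x^2/\bx^2\le g_1/3$, the total contribution is at most
$$\frac{\theta g_1}2\Big(\frac{\phi_\infty}L+\sum_{\ell>1.7L}\phi_\ell(\ell/L-1)\Big).$$
Now $\mu L=(1+o_L(1))\theta g_1$ and $W(\ell)\ge\mu\ell-\theta g_1$. So this is at most $(\frac12+o_L(1))\cW$.
\end{proof}

\emph{Proof of Theorem~\ref{th:layer}.} For large $L$, Lemmas~\ref{lem:entry}--\ref{lem:short} give, for every strategy,
$$J/N\ge\cJ_L+\tfrac14(\cW+\tau\cE)-o(1).$$
The $L$-layer strategy is nonnegative and attains $\cJ_L$ in the limit, by Proposition~\ref{prop:cost}. This proves the first assertion.

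Along an optimal sequence, $\cW$ and $\cE$ tend to zero, and hence so do $p$ and $p_b$. The fraction of lazy vertices is $\sum_\ell\phi_\ell/\bx$, which then tends to $1/(\bx L+x)=\nu/(L(\nu-1)+1)$. A good vertex is lazy exactly when $M_{ii}\ne0$. \hfill$\blacksquare$

The theorem also gives the leading correction to the deadbeat cost for all small $\gamma$, the windows included.

\begin{corollary}
For every $\nu\ge2$, as $\gamma\to0^+$,
$$\cJ_\infty(\gamma)-\cJ(\gamma)\sim\frac{2(\nu+1)\ln\nu}{(\nu-1)^2}\cdot\frac{\gamma}{\ln(1/\gamma)} .$$
\end{corollary}

\begin{proof}
For each strategy, $J/(1+2\gamma)$ is affine in $\theta$. So $H(\theta)=(\cJ-\cJ_\infty)/(1+2\gamma)$ is concave. As $H(0)=0$, the ratio $H(\theta)/\theta$ is monotone. On the interval (\ref{plateau}) it equals $-(1+o_L(1))g_1/L$. By monotonicity, the same estimate holds between consecutive intervals. Finally, $\theta\sim2\gamma$ and $L\sim\ln(1/\gamma)/\ln\nu$.
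\end{proof}

\section{Conclusions}

We have found the optimal LQR cost per agent of large networks with bounded in-degree in two ranges. For large degree and $\gamma\ge C_0/\nu^2$, the best nonnegative strategy is a lazy de Bruijn graph. For any $\nu\ge2$ and small $\gamma>0$ outside thin windows, the best real strategy is layered, and the number of layers changes infinitely often as $\gamma\to0$. The trade-off between disagreement and control effort, which is absent from the block Kronecker family of \cite{DCZ}, thus appears as soon as the graph is free.

The following cases are not settled here:
\begin{itemize}
\item Theorem~\ref{th:lazy} with negative weights, or with small $\nu$ and unequal self-weights;
\item the exact optimum in the windows around the values $\theta_L$, and between the ranges of the two theorems;
\item the exact minimizer for a given finite $N$.
\end{itemize}

\end{document}
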